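# Equilibrium versus Worst-Case Guarantees in Repeated Auctions with Budgets and Random Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balseiro and Gur showed that adaptive pacing is an approximate Nash equilibrium of large, stable second-price markets with budgets. They also showed that it has the optimal competitive ratio $1/\rho$, where $\rho$ is the budget per auction and values lie in $[0,1]$. The second result lets the adversary choose the bidder's own values. We keep competing bids arbitrary but take values to be i.i.d. with density at most $\phi$, as in their market model. For small budgets and long horizons, equilibrium and optimal competitiveness then become incompatible.

The optimal ratio over this class of distributions is asymptotic to $(1-(\rho^2/\phi)^\rho)/\rho$ as $\rho\to0$, uniformly in $\phi$. For fixed $\phi$ this is about $2\ln(1/\rho)$. In contrast, for every fixed distribution we find the exact ratio of adaptive pacing, which is of order $1/\rho$. We construct large markets in which no strategy with vanishing incentive to deviate improves on this ratio, provided the competitors' own ratios are bounded independently of market size. For uniform values these markets satisfy the assumptions of Balseiro and Gur's equilibrium theorem, and the trade-off between the two goals is asymptotically linear: a bidder with a nearly optimal guarantee earns a vanishing fraction of what it could earn by deviating.

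**Keywords:** Repeated auctions, budget pacing, competitive analysis, large markets, lower bounds

## 1 Introduction

An advertiser in an ad exchange hands its budget to an algorithm that bids in a long sequence of auctions. The algorithm should be a good reply when competitors are sophisticated. It should also protect the advertiser when they are not.

**One strategy for both purposes.** Balseiro and Gur (2019) proposed adaptive pacing, which shades bids by a multiplier that tracks past expenditure. When all advertisers use it in a large market satisfying a monotonicity condition, the gain from deviating vanishes. Against arbitrary inputs it earns a fraction $\rho$ of the best payoff in hindsight, and no strategy guarantees more. On this account, playing an equilibrium strategy costs nothing in worst-case protection.

**What competitors control.** The lower bound behind this conclusion holds the competing bid fixed and varies the advertiser's own values. In the market model, however, these values are i.i.d. with a bounded density. Competitors choose their bids, but they can neither choose nor see the advertiser's current value. The distinction matters most when $\rho$ is small, where a fraction $\rho$ offers little protection.

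**Research questions.** (i) What can an advertiser with random values guarantee against arbitrary competitors? (ii) How much of that guarantee is compatible with equilibrium? (iii) What is the trade-off between the two?

### 1.1 Main contribution

Throughout, the horizon tends to infinity with all other parameters fixed.

**The best guarantee.** For values with density at most $\phi$, let
$$\Lambda=\ln\frac{\phi}{\rho^2},\qquad R=R(\rho,\phi)=\frac{1-e^{-\rho\Lambda}}{\rho}\le\min\Big\{\Lambda,\frac1\rho\Big\}.$$
We give a strategy that attains any competitive ratio above $R+3$. It does not know the value distribution, and it sees a competing bid only when it wins. For a suitable distribution in the class, no strategy beats $(1-o(1))R$ as $\rho\to0$, uniformly in $\phi$ (§3). Thus a ratio of order $1/\rho$ is necessary only when the density can be exponentially large in $1/\rho$.

**The best guarantee in equilibrium.** For each distribution $F$ we identify the exact ratio $\Gamma(F,\rho)$ of adaptive pacing. For fixed $F$ it is of order $1/\rho$. We construct markets in which an advertiser with any better ratio gains a fixed amount per period by deviating, however large the market is (§4).

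The competitors are only assumed to have some competitive ratio that does not grow with the market. Their strategies may use full knowledge of the types, attempt to collude, and punish deviations. The main step is to show that even weak individual guarantees force prices to the competitive level.

For example, take values uniform on $[0,1]$ and $\rho=0.001$. A ratio of $17$ is attainable, while equilibrium in these markets requires a ratio above $125$.

**The trade-off.** Suppose values are uniform on $[1-1/\phi,1]$, and $\rho$ and $\rho\ln\phi$ are small. In markets of the same kind, an advertiser with ratio $\gamma$ earns at most a fraction $1-R/\gamma+o(1)$ of its best deviation payoff, and this is attained (§5).

None of this contradicts the theorems of Balseiro and Gur. It shows that the agreement between their two objectives depends on giving the adversary control of the values.

### 1.2 Related work

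**Pacing and knapsack constraints.** Balseiro, Lu and Mirrokni (2023) and Castiglioni, Celli and Kroer (2022) extend the ratio $1/\rho$, together with optimality on stationary inputs, to general resource allocation. Immorlica et al. (2022) obtain ratios logarithmic in the horizon for adversarial bandits with knapsacks. Fikioris and Tardos (2023) improve on $1/\rho$ when expected rewards and costs vary by bounded factors over time. Arbitrary competing bids violate that condition. Our analysis of the pacing update is the standard one from this literature.

**Online knapsack and trading.** Zhou, Chakrabarty and Lukose (2008) obtain the ratio $1+\ln(U/L)$ for bidding when returns per unit of budget lie in a known interval $[L,U]$. This is the closest precedent for §3. Returns in our model have no such bounds, but we show that the density bound makes $[\rho/\phi,1/\rho]$ their effective range.

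Our strategy spends just enough to keep up with the hindsight optimum. This idea is due to El-Yaniv et al. (2001) and was developed by Lin et al. (2019); see Wang et al. (2025) for known horizons with rate limits. Our lower bounds use increasing sequences of returns, as do El-Yaniv et al. and Ball and Queyranne (2009). What §3 adds is the sharp dependence on $(\rho,\phi)$ under auction feedback.

**Incompatible objectives and strategic bidders.** Mirrokni, Oveis Gharan and Zadimoghaddam (2012) show that adversarial and random-order optimality conflict in online budgeted allocation. That problem has a single decision maker. In ours, the stationary input has to emerge from strategic competitors. Lemma 4.3, which does this, is related in spirit to the classification of equilibria of the one-shot second-price auction by Blume and Heidhues (2004).

Recent work on pacing studies manipulation (Fikioris, Sivan and Tardos 2026), convergence (Afiouni and Kroer 2026), and computational barriers to joint no-regret bidding (Yang, Kumar and Kroer 2026). Our obstruction is not computational, and it arises in markets where pacing is an approximate equilibrium.

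## 2 Model with random values

We use the parallel-auctions model of Balseiro and Gur with uniform matching. References to their numbered statements follow the version of February 21, 2017.

There are $T$ periods, each with $M$ second-price auctions. Advertiser $k$ has type $(F_k,\rho_k)$ and budget $\rho_kT$, where $\rho_k\in(0,1]$ and $F_k$ is a distribution on $[0,1]$ with bounded density. In period $t$ it observes a uniformly random auction $m_{k,t}$, a value $v_{k,t}\sim F_k$, and a private random seed. All these draws are independent. It then bids in auction $m_{k,t}$.

The highest bid wins, with ties broken by a fixed priority order. Let $d_{k,t}$ be the highest competing bid, or zero if there is none. With $x_{k,t}$ indicating a win, expenditure is $z_{k,t}=x_{k,t}d_{k,t}$ and utility is $u_{k,t}=x_{k,t}(v_{k,t}-d_{k,t})$.

**Strategies.** An advertiser observes its own wins and payments. For each $T$, a strategy maps its observations to bids and respects the budget against all competing bids. In our lower bounds, strategies may also depend on all the types and on the size of the market.

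**Off-equilibrium performance.** Fix an advertiser, drop its index, and write $B=\rho T$. An *environment* chooses $d_t\ge0$ and the outcome of a tie. It may use its own randomness, $m_t$, and all past values, assignments, bids and outcomes. It does not see the current value or seed. Every profile of competitors' strategies induces an environment.

Let $\pi^\beta=\sum_tu_t$ be the payoff of strategy $\beta$, and let
$$\pi^{\mathrm H}=\max\Big\{\sum_tx_t(v_t-d_t):\ x\in\{0,1\}^T,\ \sum_tx_td_t\le B\Big\}$$
be the hindsight optimum. For $\gamma\ge1$, we call $\beta$ *$\gamma$-competitive* for $(F,\rho)$ if
$$\limsup_{T\to\infty}\ \sup_{\text{environments}}\ \frac1T\,\mathbb E\big[\pi^{\mathrm H}-\gamma\pi^\beta\big]\le0 .$$
This is the criterion of Balseiro and Gur, with an expectation over values in place of a supremum.

**Equilibrium.** Let $\Pi_k^{\boldsymbol\beta}$ be the expected payoff of advertiser $k$ under profile $\boldsymbol\beta$. The profile is an *$\varepsilon$-Nash equilibrium* if no advertiser gains more than $\varepsilon T$ by deviating, even with knowledge of all types and past bids.

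**Adaptive pacing.** The strategy $\mathsf A$ bids $v_t/(1+\mu_t)$, capped by the remaining budget, where
$$\mu_1=0,\qquad \mu_{t+1}=\big(\mu_t+T^{-1/2}(z_t-\rho)\big)^+ .\tag{1}$$
The multiplier never exceeds $1/\rho$ (Lemma A.3), so no upper projection is needed.

We write $\bar F=1-F$, and $U_\phi$ for the uniform distribution on $[1-1/\phi,1]$.

## 3 Off-equilibrium guarantees

### 3.1 A lower bound

**Theorem 3.1. (Lower bound for random values)** *For every $\delta>0$ there is $\rho_0>0$ such that, for all $\rho\le\rho_0$ and all $\phi\ge1$, any strategy that is $\gamma$-competitive for $(U_\phi,\rho)$ has*
$$\gamma\ge(1-\delta)R(\rho,\phi).$$

In the proof, the competing bid falls in steps and then jumps to $1$ at an unknown time. The advertiser must spend at every step, since that step may be the last. Each step must last long enough for the hindsight solution to exhaust its budget there. This restricts the returns to roughly $[\rho/\phi,1/\rho]$ and the number of steps to $1/\rho$. The two restrictions together produce $R$.

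### 3.2 A matching strategy

Define the *return* of period $t$ as $r_t=(v_t-d_t)/d_t$, with $r_t=\infty$ if $d_t=0$. The following strategy estimates the marginal return $\nu_t$ of the hindsight solution for the periods so far. It then buys a fraction of the opportunities that would improve that solution. It also has a pacing mode, which is needed only in §5.

**Hedged pacing.** Inputs: $\alpha\in[0,1)$ and $\gamma$ with $\alpha+1/\gamma<1$. Let $\xi=T^{-1/3}$, and take $T$ large enough that $\alpha+1/\gamma+\xi\le1$. In each period $t$:

1. If less than $1$ of the budget remains, bid zero and skip the other steps.
2. With $e_s$ indicating that period $s$ was a probe, compute
$$W_t(x)=\frac1\xi\sum_{s<t}e_sd_s\mathbf 1\{r_s>x\},\qquad \nu_t=\min\Big\{\frac1\rho,\ \inf\{x\ge0:W_t(x)\le B\}\Big\}.$$
3. Draw one of four modes using the current seed.
   - *Probe*, with probability $\xi$: bid $v_t$.
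   - *Hedge*, with probability $1/\gamma$: draw $y_t$ uniformly from $(0,1)$ and bid $v_t/(1+\nu_t/y_t)$.
   - *Pace*, with probability $\alpha$: bid $v_t/(1+\mu_t)$ and update $\mu_t$ by (1). The other modes leave $\mu_t$ unchanged.
   - *Idle*, otherwise: bid zero.

A probe reveals $d_t$ whenever $r_t>0$, so the advertiser can compute $W_t$.

**Theorem 3.2. (Guarantee of hedged pacing)** *Let $\rho\in(0,1)$ and $\phi\ge1$, and suppose that*
$$\alpha+\frac{R(\rho,\phi)+3}{\gamma}<1.\tag{2}$$
*Then hedged pacing is $\gamma$-competitive for $(F,\rho)$, for every $F$ with density at most $\phi$.*

Taking $\alpha=0$ gives every ratio above $R+3$. Since $R\ge R(\rho,1)\to\infty$ as $\rho\to0$, the two theorems match up to a factor $1+o(1)$, uniformly in $\phi$.

## 4 Guarantees compatible with equilibrium

Fix a type $(F,\rho)$. For $p\in(0,1)$ and positive integers $\kappa$ and $M$, the market $\mathcal M(p,\kappa,M)$ has $M$ auctions per period and the following bidders:

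- advertiser $0$, of type $(F,\rho)$;
- $K=\kappa M$ *rivals*, with values uniform on $[0,p]$ and $\rho_i=1$.

### 4.1 The guarantee of adaptive pacing

Define
$$g(p)=\mathbb E(v-p)^+,\qquad \psi(p)=\min_{\mu\ge0}\big\{g((1+\mu)p)+\mu\rho\big\},\qquad \Gamma(F,\rho)=\sup_{p\ge0:\,g(p)>0}\frac{g(p)}{\psi(p)}.$$
Here $g(p)$ and $\psi(p)$ are the best utility rates at a constant price $p$, without and with the budget.

The minimum is attained in $[0,1/\rho]$, so $\psi$ is $(1+1/\rho)$-Lipschitz. The minimand has derivative $\rho-p\bar F((1+\mu)p)$. Hence $\psi(p)=g(p)$ when $p\bar F(p)\le\rho$. Otherwise, with $w=(1+\mu)p$ at a minimizer,
$$p\bar F(w)=\rho,\qquad \psi(p)=g(w)+\mu\rho=\mathbb E\big[(v-p)\mathbf 1\{v>w\}\big].\tag{3}$$
In that case $\psi(p)\ge g(p)\bar F(w)/\bar F(p)\ge\rho g(p)$. Taking $\mu=1/p-1$ also gives $\psi(p)\le\rho(1-p)/p$ for $0<p<1$. Therefore
$$\frac1\rho\sup_{0<p<1}\frac{p\,g(p)}{1-p}\ \le\ \Gamma(F,\rho)\ \le\ \frac1\rho .$$
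For values uniform on $[0,1]$, (3) gives $\psi/g=2x-x^2$ whenever $x=\rho/(p(1-p))\le1$. The worst price is $p=1/2$, and
$$\Gamma(U_1,\rho)=\frac1{8\rho(1-2\rho)}\qquad(\rho\le1/4).$$

**Proposition 4.1. (Performance of adaptive pacing)**

*(i) In every environment, $\mathbb E\pi^{\mathsf A}\ge\sum_t\mathbb E\psi(d_t)-C_\rho\sqrt T$, where $C_\rho$ depends only on $\rho$. Consequently $\mathsf A$ is $\Gamma(F,\rho)$-competitive.*

*(ii) In $\mathcal M(p,\kappa,M)$, the profile in which everyone uses $\mathsf A$ is a $(1/M+o(1))$-Nash equilibrium as $T\to\infty$.*

### 4.2 No equilibrium does better

**Theorem 4.2. (Equilibrium barrier)** *Fix a type $(F,\rho)$, a ratio $1\le\gamma<\Gamma(F,\rho)$, and any $\gamma_0\ge1$. There are $p\in(0,1)$, $\varepsilon>0$ and $n_0$ with the following property. Let $\kappa,M\ge n_0$, and let $\boldsymbol\beta$ be a profile in $\mathcal M(p,\kappa,M)$ in which advertiser $0$ is $\gamma$-competitive and every rival is $\gamma_0$-competitive. Then*
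$$\liminf_{T\to\infty}\frac1T\Big(\Pi_0^{\mathsf A,\boldsymbol\beta_{-0}}-\Pi_0^{\boldsymbol\beta}\Big)\ge\varepsilon .$$

Together with Proposition 4.1, this shows that $\Gamma(F,\rho)$ is exactly the best ratio compatible with a vanishing incentive to deviate in these markets. Applying the theorem to the profile in which everyone uses $\mathsf A$ shows that it is also the exact ratio of adaptive pacing.

The idea is simple if the price is constant. A nearly optimal reply must then spend evenly, and an advertiser that spends evenly is unprotected if the price suddenly rises. The difficulty is that rivals need not bid truthfully. They might keep prices low by agreement, or raise them after a deviation. The next lemma excludes both.

**Lemma 4.3. (Individual guarantees determine the price)** *For all $p\in(0,1)$, $\gamma_0\ge1$ and $\delta>0$ there is $n_0$ with the following property. If $\kappa,M\ge n_0$ and every rival in $\mathcal M(p,\kappa,M)$ is $\gamma_0$-competitive, then for every strategy of advertiser $0$ and all sufficiently large $T$,*
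$$\sum_t\mathbb E\,\zeta_t\le\delta T,\qquad\text{where }\zeta_t=\min\{1,|d_{0,t}-p|\}.$$

If prices were often below $p$, every rival would have a large hindsight optimum. There are too few items to give each of them a fixed share of it.

High prices are more delicate, because a single high bid costs its bidder nothing. Independent matching, however, prevents the rivals from placing exactly one high bid in each auction. If one high bid is common, then so are two, and the winner loses money. By the first part of the argument, the rivals have almost no profits to offset such losses.

For uniform values, the markets we use lie within the scope of Theorem 5.2 of Balseiro and Gur.

**Proposition 4.4. (Stability of the markets)** *Let $F=U_1$ and fix $\rho$, $p$ and $\kappa$. Let $G_k(\boldsymbol\mu)$ be the expected expenditure per period of advertiser $k$ when each advertiser $i$ bids $v_i/(1+\mu_i)$. There is $\lambda>0$ such that, for all sufficiently large $M$,*
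$$(\boldsymbol\mu-\boldsymbol\mu')^\top\big(G(\boldsymbol\mu')-G(\boldsymbol\mu)\big)\ge\lambda\|\boldsymbol\mu-\boldsymbol\mu'\|_2^2\qquad\text{on }[0,1/\rho]\times[0,1]^K .$$

This is their stability condition, Assumption 4.1. Their matching condition, Assumption 5.1, holds for equal step sizes because $K/M$ is fixed.

## 5 The trade-off between protection and incentives

We now quantify the incentive to deviate as a function of the guarantee.

**Theorem 5.1. (Linear frontier)**

*(i) For every $\delta>0$ there is $c>0$ such that the following holds whenever $\rho\le c$, $\rho\ln\phi\le c$ and $F=U_\phi$. For every $\gamma_0\ge1$ there are $p$ and $n_0$ such that, if $\kappa,M\ge n_0$, every profile in $\mathcal M(p,\kappa,M)$ in which advertiser $0$ is $\gamma$-competitive and the rivals are $\gamma_0$-competitive satisfies*
$$\limsup_{T\to\infty}\ \frac{\Pi_0^{\boldsymbol\beta}}{\Pi_0^{\mathsf A,\boldsymbol\beta_{-0}}}\ \le\ 1-\frac{R(\rho,\phi)}{\gamma}+\delta .$$

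*(ii) Let $\rho<1$, let $F$ have density at most $\phi$, and let $0\le\alpha<1-(R+3)/\gamma$. In any $\mathcal M(p,\kappa,M)$, let advertiser $0$ use hedged pacing and let the rivals bid truthfully. Then advertiser $0$ is $\gamma$-competitive and earns at least $\alpha$ times its best deviation payoff, less $o(T)$. Each rival is $1$-competitive and gains at most $T/M$ by deviating.*

The quantity $R/\gamma$ is, asymptotically, the fraction of the best guarantee that the advertiser secures. The theorem says that this fraction and the fraction of the best reply that it earns sum to at most $1+o(1)$. Splitting the budget between the two objectives is therefore asymptotically optimal. In particular, if $\gamma\le(1+\delta)R$, the advertiser earns at most a fraction $2\delta$ of what adaptive pacing would give it.

## 6 Concluding remarks

**Summary of results.** With random values of bounded density, the ratio $1/\rho$ can be improved exponentially. If the strategies must also form an equilibrium in large markets, with a bounded ratio for every bidder, the ratio of adaptive pacing cannot be improved at all. A platform that offers a pacing service therefore faces a real choice between the two properties.

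**Scope.** Theorem 3.1 is sharp to leading order as $\rho\to0$, for the worst distribution with a given density bound. Theorem 5.1(i) concerns relative gains, in markets where advertiser $0$ has thin margins. Proposition 4.4 covers only values uniform on $[0,1]$. Theorem 5.1(ii) concerns markets with one budget-constrained advertiser, and we do not know whether the frontier can be attained by many such advertisers at once.

## A Proofs of main results

We write $o_1(T)$ for a random quantity whose expected absolute value is $o(T)$, uniformly over environments. Let $\mathcal G_t$ be generated by the environment's randomness, everything before period $t$, and $m_t$. Then $d_t$ is $\mathcal G_t$-measurable, while the current value and seed are independent of $\mathcal G_t$. All lemmas are proved in Appendix B.

### A.1 Proof of Theorem 3.1

We allow an initial phase, which will be needed for Theorem 5.1. Let $\tau\in(0,1]$ and $b\ge0$. Say that a strategy has an *$(a,b,\tau)$-opening* if, for infinitely many $T$, some environment gives it expected expenditure at least $aB$ and expected utility at most $bB$ in the first $\lfloor(1-\tau)T\rfloor$ periods. Every strategy has a $(0,0,1)$-opening.

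Fix $\eta\in(0,1/10]$ and put
$$s(r)=\frac1{1+r}\min\Big\{1,\frac{\eta\phi r}{1+r}\Big\}.$$

**Lemma A.1. (Falling prices)** *Let a strategy be $\gamma$-competitive for $(U_\phi,\rho)$ and have an $(a,b,\tau)$-opening. Let $n\ge1$ be an integer, and suppose that $s(r)\ge n\rho/\tau$ on $[r^-,r^+]$, where $0<r^-<r^+$. With $\ell=\ln(r^+/r^-)$,*
$$\gamma\Big(1-a+\frac b{r^-}\Big)\ge(1-\eta)\,n\big(1-e^{-\ell/n}\big).$$

**Lemma A.2. (Logarithmic regime)** *For all $\eta$ and $\tau$ there is $c_1>0$ such that, if $\rho\le c_1$ and $\rho\Lambda\le c_1$, every strategy that is $\gamma$-competitive for $(U_\phi,\rho)$ and has an $(a,b,\tau)$-opening satisfies*
$$\gamma\Big(1-a+\frac{b\tau\eta\phi}{4\rho}\Big)\ge(1-\eta)^3\Lambda .$$

**Proving the result.** Take $a=b=0$, $\tau=1$ and $\rho\le c_1$. If $\rho\Lambda\le c_1$, Lemma A.2 gives $\gamma\ge(1-\eta)^3R$.

Otherwise, apply Lemma A.1 with $[r^-,r^+]=[2/(\eta\phi),\eta]$ and $n=\lfloor(1-\eta)/\rho\rfloor$. On this interval, $s(r)=1/(1+r)\ge1-\eta\ge n\rho$. For $\rho$ below a threshold depending only on $\eta$, we have $n\ge(1-2\eta)/\rho$ and
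$$\Lambda-\ell=\ln\frac{2}{\eta^2\rho^2}\le\frac{2\eta c_1}{\rho}\le2\eta\Lambda .$$
In particular $\ell>0$. The function $n(1-e^{-\ell/n})$ is nondecreasing in both arguments and homogeneous of degree one. Hence $\gamma\ge(1-\eta)(1-2\eta)R$. Taking $\eta\le\delta/3$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.3. (Pacing update)** *Suppose the advertiser bids $v_t/(1+\mu_t)$ and applies (1) in a set $P$ of periods, leaving $\mu_t$ unchanged otherwise. On every sample path, $\mu_t\le1/\rho$ and*
$$\sum_{t\in P}z_t\le\rho|P|+\frac{\sqrt T}\rho,\qquad \sum_{t\in P}u_t\ge\sum_{t\in P}\Big[(v_t-(1+\mu_t)d_t)^++\mu_t\rho\Big]-\frac{\sqrt T}2 .$$

We analyze the strategy with its budget check removed, and restore the check in Step 4. No bid exceeds the value, so all utilities are nonnegative.

**Step 1: counting by return level.** For $x\ge0$ define
$$V(x)=\sum_td_t\mathbf 1\{r_t>x\},\qquad N(x)=\sum_td_t\mathbf 1\{\nu_t\le x<r_t\}.$$
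Every term lies in $[0,1]$, and $N(x)=V(x)$ for $x\ge1/\rho$. We claim that
$$\mathbb E\big|N(x)-\min\{B,V(x)\}\big|\le3T^{2/3}\qquad(0\le x<1/\rho).\tag{4}$$

Let $\hat N(x)$ be the sum defining $N(x)$ with term $t$ multiplied by $e_t/\xi$. The function $W_t$ is nonincreasing and right-continuous. So for $x<1/\rho$, we have $\nu_t\le x$ exactly when $W_t(x)\le B$. Thus $\hat N(x)$ adds the increments of $t\mapsto W_t(x)$ until that sequence first exceeds $B$. Each increment is at most $1/\xi$, so
$$\big|\hat N(x)-\min\{B,W_{T+1}(x)\}\big|\le1/\xi .$$
Both $\hat N(x)-N(x)$ and $W_{T+1}(x)-V(x)$ are sums of $T$ martingale differences, each of variance at most $1/\xi$. The total expected error is at most $1/\xi+2\sqrt{T/\xi}$, which proves (4).

**Step 2: utility.** Let $Z=\sum_tv_t\mathbf 1\{d_t=0\}$. For $d_t>0$ we have $(v_t-d_t)^+=\int_0^\infty d_t\mathbf 1\{r_t>x\}\,dx$. A feasible set of purchases spends at most $\min\{B,V(x)\}$ on returns above $x$. Hence
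$$\pi^{\mathrm H}\le Z+\int_0^\infty\min\{B,V(x)\}\,dx .$$
When $d_t>0$ and $r_t>0$, a hedge bid wins with probability $(1-\nu_t/r_t)^+$, so its expected utility is $d_t(r_t-\nu_t)^+$. These terms sum to $\int_0^\infty N(x)\,dx$. When $d_t=0$, a hedge bid wins almost surely. By (4), the payoff $\pi$ of the strategy satisfies
$$\gamma\,\mathbb E\pi\ge\mathbb E\Big[Z+\int_0^\infty N(x)\,dx\Big]\ge\mathbb E\pi^{\mathrm H}-\frac{3T^{2/3}}{\rho}.\tag{5}$$

**Step 3: expenditure.** Given $\mathcal G_t$ and $v_t$, a hedge bid has expected cost
$$c_t=d_t(1-\nu_t/r_t)\mathbf 1\{r_t>\nu_t\}.$$
Put $L=\rho/\phi$. Every period with $c_t>0$ belongs to at least one of four classes.

(a) *$0<r_t\le L$.* Then $v_t$ lies in an interval of length at most $L$ determined by $d_t$. This has conditional probability at most $\phi L=\rho$. These periods contribute at most $B+o_1(T)$ to $\sum_tc_t$.

(b) *$r_t>1/\rho$.* Then $d_t\le\rho$, so the contribution is at most $B$.

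(c) *$\nu_t\le L<r_t$.* The contribution is at most $N(L)\le B+o_1(T)$, by (4).

(d) *$L<\nu_t<r_t\le1/\rho$.* Set $\Delta_t=d_t\ln(r_t/\nu_t)$ in these periods and $\Delta_t=0$ in all others. Since $d_t\le1$ and $1-e^{-x}$ is concave and vanishes at zero,
$$c_t=d_t\big(1-e^{-\Delta_t/d_t}\big)\le1-e^{-\Delta_t}.$$
Moreover, by (4),
$$\sum_t\Delta_t\le\int_L^{1/\rho}N(x)\,\frac{dx}x\le B\Lambda+o_1(T).$$
Jensen's inequality over the $T$ periods bounds the contribution by $T(1-e^{-\rho\Lambda})+o_1(T)=RB+o_1(T)$.

The realized expenditure on hedge bids differs from $\gamma^{-1}\sum_tc_t$ by a martingale with bounded increments. It is therefore at most $(R+3)B/\gamma+o_1(T)$. Probes cost $o_1(T)$. By Lemma A.3, pacing costs at most $\alpha B+o_1(T)$.

**Step 4: restoring the budget check.** By (2) and Markov's inequality, total expenditure is at most $B-1$ with probability $1-o(1)$, uniformly over environments. On this event the runs with and without the check coincide. All payoffs lie in $[0,T]$, so (5) holds for the actual strategy up to $o(T)$. ∎

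### A.3 Proof of Proposition 4.1

**(i)** By Lemma A.3 and induction, at least $1$ of the budget remains in every period $t\le T-\sqrt T/\rho^2-1/\rho$. The cap is inactive in these periods, and later utilities are nonnegative. Also
$$\mathbb E\big[(v_t-(1+\mu_t)d_t)^++\mu_t\rho\,\big|\,\mathcal G_t\big]\ge\psi(d_t).$$
Since $\psi\le1$, the first claim follows from Lemma A.3. The second follows from $\mathbb E\pi^{\mathrm H}\le\sum_t\mathbb Eg(d_t)\le\Gamma\sum_t\mathbb E\psi(d_t)$.

**(ii)** A rival using $\mathsf A$ keeps its multiplier at zero and bids truthfully after every history. Advertiser $0$ therefore faces i.i.d. competing bids that are independent of its past. Let
$$\Psi=\min_{\mu\ge0}\big\{\mathbb E(v_{0,1}-(1+\mu)d_{0,1})^++\mu\rho\big\}.$$
For every $\mu\ge0$, a budget-feasible strategy earns at most $\sum_t(v_t-(1+\mu)d_t)^++\mu B$. Its expected payoff is thus at most $T\Psi$. By Lemma A.3, as in part (i), $\mathsf A$ earns at least $T\Psi-o(T)$.

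Now let a rival deviate. The other rivals' bids do not change. In a period when the deviator does not meet advertiser $0$, it faces the same competing bid as before, and truthful bidding is optimal. In any other period it gains at most $1$. The expected number of such periods is $T/M$. ∎

### A.4 Proof of Theorem 4.2

Let $\phi$ bound the density of $F$. Choose $p$ with $g(p)>\gamma\psi(p)$. Then $p\bar F(p)>\rho$, so $p\in(0,1)$ and (3) holds for some $\mu\le1/\rho$. Put
$$C=1+\frac1\rho,\qquad q=\frac{\rho\,(g(p)-\gamma\psi(p))}{\gamma},\qquad \varepsilon=\frac{q^2}{64\phi}.$$
Fix $0<\delta<\min\{q/4,\ \varepsilon/(2C)\}$ and take $n_0$ from Lemma 4.3. The lemma applies both under $\boldsymbol\beta$ and after the deviation to $\mathsf A$. We drop the index $0$. Note that $p-d_t\le\zeta_t$, because $p-d_t\le1$.

**Step 1: the deviation.** The function $\psi$ is $C$-Lipschitz and takes values in $[0,1]$, so $\psi(d_t)\ge\psi(p)-C\zeta_t$. Proposition 4.1(i) gives
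$$\Pi^{\mathsf A,\boldsymbol\beta_{-0}}\ge T\big(\psi(p)-C\delta\big)-o(T).\tag{6}$$

**Step 2: departing from the threshold rule is costly.** Let $x_t^*=\mathbf 1\{v_t>w\}$. Under $\boldsymbol\beta$, define
$$Q=\frac1T\sum_t\mathbb P(x_t\ne x_t^*),\qquad D=\frac1T\sum_t\mathbb E\big[|v_t-w|\,\mathbf 1\{x_t\ne x_t^*\}\big].$$
In each period,
$$u_t-\mu z_t=x_t\big(v_t-(1+\mu)d_t\big)\le(v_t-w)^+-|v_t-w|\,\mathbf 1\{x_t\ne x_t^*\}+C\zeta_t .$$
Summing, and using $\sum_tz_t\le\rho T$ and (3), we obtain
$$\Pi^{\boldsymbol\beta}\le T\big(\psi(p)-D+C\delta\big).\tag{7}$$
For every $h>0$, the density bound gives $Q\le2\phi h+D/h$. Optimizing over $h$ yields
$$D\ge Q^2/(8\phi).\tag{8}$$

**Step 3: the guarantee forces such departures.** Consider the environment that simulates the rivals for $\lfloor\rho T\rfloor$ periods and then sets $d_t=1$. In hindsight, the advertiser can afford every profitable item of the first phase. Thus
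$$\mathbb E\pi^{\mathrm H}\ge T\big(\rho g(p)-\delta\big)-1 .$$
During that phase, play has the same law as under $\boldsymbol\beta$, and
$$u_t\le x_t^*(v_t-p)+\mathbf 1\{x_t\ne x_t^*\}+\zeta_t .$$
Later utilities are nonpositive. By (3), the advertiser's expected payoff is at most $T(\rho\psi(p)+Q+\delta)$. Competitiveness now gives $Q\ge q-2\delta-o(1)$, so $Q\ge q/2$ for large $T$.

By (8), $D\ge2\varepsilon$. Subtracting (7) from (6), the gain per period is at least $2\varepsilon-2C\delta-o(1)$. This exceeds $\varepsilon$ for large $T$. ∎

### A.5 Proof of Theorem 5.1

**(i)** Let $\eta=\min\{1/10,\ \delta/16\}$ and $\tau=\eta^2$. Choose $c\le\eta/2$ so small that the hypotheses on $\rho$ and $\phi$ imply those of Lemma A.2. This is possible because $\rho\Lambda=\rho\ln\phi+2\rho\ln(1/\rho)$. Set
$$p=1-\frac{\rho}{\eta\phi}\ge\frac12,\qquad r_0=\frac{1-p}{p}\le\frac{2\rho}{\eta\phi}\le1 .$$
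Then $\bar F(p)=\rho/\eta$, so $p\bar F(p)>\rho$. In (3) we have $1-w=\rho/(p\phi)\le2\eta(1-p)$. Hence
$$\psi(p)=\frac\rho p\Big(1-p-\frac{1-w}2\Big)\ge(1-\eta)\rho r_0,\qquad g(p)=\frac{\rho(1-p)}{2\eta}\le\frac{\rho r_0}{\eta}.$$
Take $n_0$ from Lemma 4.3 with tolerance $\delta'=\eta\rho r_0/(1+1/\rho)$. As in (6), for large $T$,
$$\Pi_0^{\mathsf A,\boldsymbol\beta_{-0}}\ge(1-3\eta)r_0B.\tag{9}$$

**Step 1: a high payoff requires spending before the end.** Let $a_TB$ be the expected expenditure of advertiser $0$ under $\boldsymbol\beta$ in the first $\lfloor(1-\tau)T\rfloor$ periods. Since $v_t\le1=(1+r_0)p$,
$$u_t-r_0z_t=x_t\big(v_t-(1+r_0)d_t\big)\le2\zeta_t .$$
Also $2\delta'T\le\eta r_0B$. The expected utility in these periods is therefore at most $(a_T+\eta)r_0B\le2r_0B$.

In each of the at most $\tau T+1$ remaining periods, $\mathbb Eu_t\le g(p)+\mathbb E\zeta_t$. Combining the two phases, for large $T$,
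$$\Pi_0^{\boldsymbol\beta}\le a_Tr_0B+2\delta'T+(\tau T+1)g(p)\le(a_T+3\eta)r_0B.\tag{10}$$

**Step 2: the guarantee requires a reserve.** Let $a=\limsup_Ta_T\in[0,1]$. By Step 1, the strategy has an $(a',2r_0,\tau)$-opening for every $a'<a$. Since $2r_0\tau\eta\phi/(4\rho)\le\tau\le\eta$, Lemma A.2 gives
$$1-a+\eta\ge(1-\eta)^3R/\gamma .$$
This implies $R/\gamma\le2$, and then $a\le1-R/\gamma+7\eta$. By (9) and (10), the limit superior in the theorem is at most
$$\frac{a+3\eta}{1-3\eta}\le a+9\eta\le1-\frac R\gamma+16\eta .$$

**(ii)** Advertiser $0$ is $\gamma$-competitive by Theorem 3.2. Truthful rivals attain their hindsight optimum, and their gains from deviating are bounded as in §A.3.

With $\Psi$ as defined there, no deviation gives advertiser $0$ more than $T\Psi$. In the run without the budget check, the mode is independent of $(\mu_t,v_t,d_t)$. Lemma A.3 then shows that the pacing periods yield at least $\alpha T\Psi-\sqrt T/2$ in expectation. The other periods yield nonnegative utility. Restoring the check costs $o(T)$, by Step 4 of §A.2. ∎

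## B Proofs of key lemmas

**Proof of Lemma 4.3.** Assume $M\ge2$ and $\delta\le1$. Let $X_{m,t}\ge Y_{m,t}$ be the two highest rival bids in auction $m$ of period $t$, with missing bids counted as zero. Write $\bar{\mathbb P}$ for probability when $m$ and $t$ are also drawn uniformly and independently.

The assignment $m_{0,t}$ is independent of the rivals' current bids and assignments. So the time-averaged law of $d_{0,t}$ is the law of $X$ under $\bar{\mathbb P}$. Below, $o(1)$ refers to $T\to\infty$ in a fixed market.

*Step 1: comparing the top two bids.* We show that for every $x\ge0$,
$$\bar{\mathbb P}(Y\le x)\le2\sqrt{\bar{\mathbb P}(X\le x)}+\frac1M,\qquad \bar{\mathbb P}(X>x)\le2\sqrt{\bar{\mathbb P}(Y>x)}+\frac1M.\tag{11}$$
Fix $m$ and $t$, and condition on everything before period $t$, including all seeds. Let $E_i$ be the event that rival $i$ is assigned to auction $m$ and bids above $x$. These events are conditionally independent, and each has probability at most $1/M$.

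As $j$ runs from $0$ to $K$, the difference $\mathbb P(\bigcup_{i\le j}E_i)-\mathbb P(\bigcup_{i>j}E_i)$ passes from nonpositive to nonnegative in steps of at most $2/M$. For some $j$, the two probabilities $a$ and $a'$ therefore differ by at most $1/M$. Independence gives
$$\mathbb P(X\le x)=(1-a)(1-a'),\qquad \mathbb P(Y>x)\ge aa'.$$
Union bounds give $\mathbb P(Y\le x)\le(1-a)+(1-a')$ and $\mathbb P(X>x)\le a+a'$. Any nonnegative $y,y'$ satisfy $y+y'\le2\sqrt{yy'}+|y-y'|$. This proves the conditional version of (11), and Jensen's inequality gives (11).

*Step 2: prices are rarely low.* Fix $\theta\in(0,p)$. The hindsight optimum of rival $i$ is $\sum_t(v_{i,t}-d_{i,t})^+$.

For each $m$, the highest bid in auction $m$ among the other rivals is at most $X_{m,t}$. It is also independent of $(m_{i,t},v_{i,t},m_{0,t})$. Rival $i$ avoids advertiser $0$ with probability at least $1/2$, and has a value of at least $p-\theta/2$ with probability at least $\theta/2$. Consequently
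$$\mathbb E\pi_i^{\mathrm H}\ge T\,\frac{\theta^2}8\,\bar{\mathbb P}(X\le p-\theta).$$
The $\kappa M$ rivals together earn at most $MT$. Summing their competitive guarantees gives
$$\bar{\mathbb P}(X\le p-\theta)\le\frac{8\gamma_0}{\kappa\theta^2}+o(1).\tag{12}$$

*Step 3: prices are rarely high.* Let $\eta=\delta/2$. In an auction without advertiser $0$, the rivals' total utility is at most
$$p-Y\le\theta+\mathbf 1\{Y\le p-\theta\}-\eta\,\mathbf 1\{Y>p+\eta\}.$$
In the auction containing advertiser $0$, their utility is at most $1$, which exceeds the right side by at most $2$. Competitiveness and $\pi_i^{\mathrm H}\ge0$ imply that each rival's expected payoff is at least $-o(T)$. Therefore
$$\eta\,\bar{\mathbb P}(Y>p+\eta)\le\theta+\bar{\mathbb P}(Y\le p-\theta)+\frac2M+o(1).\tag{13}$$

*Step 4: choosing the constants.* Fix $0<\theta<\min\{p,\eta\}$ with $2\sqrt{\theta/\eta}<\delta/4$. By (12) and the first part of (11), both $\bar{\mathbb P}(X\le p-\theta)$ and $\bar{\mathbb P}(Y\le p-\theta)$ can be made arbitrarily small by taking $n_0$ large and then $T$ large. Here $n_0$ does not depend on the strategies. In particular, we can ensure $\bar{\mathbb P}(X\le p-\theta)\le\delta/4$. By (13) and the second part of (11), we can also ensure $\bar{\mathbb P}(X>p+\eta)\le\delta/4$. Finally,
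$$\frac1T\sum_t\mathbb E\zeta_t\le\eta+\bar{\mathbb P}(X\le p-\theta)+\bar{\mathbb P}(X>p+\eta)\le\delta.\qquad∎$$

**Proof of Lemma A.1.** For $j=1,\dots,n$, let $r_{(j)}=r^-e^{(j-1)\ell/n}$ and $p_j=1/(1+r_{(j)})$. Environment $j$ first plays the opening. It then posts the prices $p_1,\dots,p_j$ for $\lfloor\tau T/n\rfloor$ periods each, and the price $1$ thereafter.

At price $p_j$, call an item *good* if $v_t\ge1-\eta(1-p_j)$. A good item has return at least $(1-\eta)r_{(j)}$. The expected price of good items per period is $s(r_{(j)})\ge n\rho/\tau$. Their total price in block $j$ is thus at least $B-o_1(T)$. Hence, in environment $j$,
$$\mathbb E\pi^{\mathrm H}\ge(1-\eta)r_{(j)}B-o(T).$$

Let $\sigma_iB$ be the strategy's expected expenditure in block $i$. It is the same in all environments $j\ge i$, and feasibility in environment $n$ gives $\sum_i\sigma_i\le1-a$. Returns in block $i$ are at most $r_{(i)}$, and purchases at price $1$ yield no profit. Competitiveness gives
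$$\gamma\Big(b+\sum_{i\le j}\sigma_ir_{(i)}\Big)\ge(1-\eta)r_{(j)}-o(1),\qquad j=1,\dots,n.$$
Multiply inequality $j$ by $1/r_{(j)}-1/r_{(j+1)}$, with $1/r_{(n+1)}=0$, and sum over $j$. This yields
$$\gamma\Big(\frac b{r^-}+\sum_i\sigma_i\Big)\ge(1-\eta)\Big[(n-1)\big(1-e^{-\ell/n}\big)+1\Big]-o(1),$$
and the claim follows. ∎

**Proof of Lemma A.2.** Let $n=\lceil\Lambda/\eta\rceil$ and $\sigma=n\rho/\tau$. If $c_1$ is small, then $\sigma\le\eta/4$. Take
$$r^-=\frac{4\sigma}{\eta\phi},\qquad r^+=\frac{\eta}{4\sigma}.$$
For $r\in[r^-,1]$ we have $s(r)\ge\min\{1/2,\ \eta\phi r/4\}\ge\sigma$. For $r\in[1,r^+]$ we have $s(r)\ge\eta/(4r)\ge\sigma$.

Here $\ell=\Lambda-2\ln(4n/(\eta\tau))$. Since $\Lambda\ge2\ln(1/c_1)$, a small $c_1$ ensures $(1-\eta)\Lambda\le\ell\le\Lambda\le\eta n$. Hence
$$n\big(1-e^{-\ell/n}\big)\ge\ell\Big(1-\frac\ell{2n}\Big)\ge(1-\eta)^2\Lambda .$$
Now apply Lemma A.1 and use $r^-\ge4\rho/(\tau\eta\phi)$. ∎

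**Proof of Lemma A.3.** Write $\epsilon=T^{-1/2}$ and let $t\in P$. If $\mu_t\le1/\rho-1$, then $\mu_{t+1}\le1/\rho$. Otherwise $z_t\le1/(1+\mu_t)<\rho$, and the multiplier does not increase. This proves $\mu_t\le1/\rho$.

Summing $\epsilon(z_t-\rho)\le\mu_{t+1}-\mu_t$ gives the expenditure bound. Summing
$$\mu_{t+1}^2\le\mu_t^2+2\epsilon\mu_t(z_t-\rho)+\epsilon^2$$
gives $\sum_{t\in P}\mu_t(z_t-\rho)\ge-\sqrt T/2$. The utility bound follows because $u_t=(v_t-(1+\mu_t)d_t)^++\mu_tz_t$. ∎

## C Stability analysis

**Proof of Proposition 4.4.** Assume $M\ge2$. Constants in $O(\cdot)$ may depend on $\rho$, $p$ and $\kappa$, but not on $M$ or $\boldsymbol\mu$.

**Step 1: the Jacobian.** The bid of advertiser $k$ is uniform on $[0,1/c_k]$, where $c_0=1+\mu_0$ and $c_i=(1+\mu_i)/p$ for rivals. Put $y_k=c_kx$ and
$$P_k(x)=\prod_{j\ne k}\Big(1-\frac{(1-y_j)^+}M\Big).$$
This is the distribution function of the highest bid that $k$ faces. Let $P_{ki}$ be the same product with factor $i$ also omitted. Integration by parts gives
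$$G_k=\int x(1-y_k)^+\,dP_k(x)=\int_0^{1/c_k}(2y_k-1)P_k(x)\,dx .$$
Differentiate the first expression in $c_k$, and the second in $c_i$ for $i\ne k$:
$$-\frac{\partial G_k}{\partial c_k}=\frac1M\sum_{i\ne k}\int_{\{y_k,y_i<1\}}x\,y_iP_{ki}\,dx,\qquad -\frac{\partial G_k}{\partial c_i}=\frac1M\int_{\{y_k,y_i<1\}}x(1-2y_k)P_{ki}\,dx .$$
These derivatives are continuous. By integration along segments, it suffices to prove $h^\top Jh\ge\lambda\|h\|_2^2$ for $J=-\partial G/\partial\boldsymbol\mu$.

**Step 2: separating advertiser 0.** The off-diagonal entries in row and column $0$ are $O(1/M)$. They contribute $O(M^{-1/2})\|h\|_2^2$ to the quadratic form.

In the rivals' block, replace each $P_{ki}$ by $P_0$, from which it differs by at most $3/M$. On the diagonal, drop the term $i=0$ and add the terms $i=k$ of both formulas. These changes alter each off-diagonal entry by $O(M^{-2})$ and each diagonal entry by $O(1/M)$. Since $K=\kappa M$, their operator norm is $O(1/M)$. Thus
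$$h^\top Jh=J_{00}h_0^2+\frac1{pM}\int_0^1xP_0(x)\,Q_x(h)\,dx+O(M^{-1/2})\|h\|_2^2,$$
where, with all sums over rivals having $y_i<1$,
$$Q_x(h)=\sum h_i^2\sum y_i+\Big(\sum h_i\Big)^2-2\sum h_i\sum h_iy_i .$$

**Step 3: positivity.** Completing the square and applying the Cauchy–Schwarz inequality,
$$Q_x(h)\ge\sum h_i^2\sum y_i-\Big(\sum h_iy_i\Big)^2\ge\sum h_i^2\,\sum y_i(1-y_i)\ge0 .$$
For $x\in[p/8,p/4]$, every rival has $y_i\in[1/8,1/2]$, so $Q_x(h)\ge(\kappa M/16)\sum_{i\ge1}h_i^2$. Also $P_{0i}\ge P_0\ge(1-1/M)^{\kappa M}\ge4^{-\kappa}$. The integral term is therefore at least
$$\frac{p\kappa4^{-\kappa}}{1024}\sum_{i\ge1}h_i^2 .$$
Finally, every advertiser has $y_k<1$ when $x<x_0:=\min\{p,\rho\}/2$. Hence $J_{00}\ge\kappa4^{-\kappa}x_0^3/3$. Both lower bounds are independent of $M$ and $\boldsymbol\mu$, so they dominate the error term for large $M$. ∎

## References

Afiouni, S. and C. Kroer (2026). Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388.

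Ball, M. O. and M. Queyranne (2009). Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4).

Balseiro, S. R. and Y. Gur (2019). Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9), 3952–3968.

Balseiro, S. R., H. Lu and V. Mirrokni (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1).

Blume, A. and P. Heidhues (2004). All equilibria of the Vickrey auction. *Journal of Economic Theory* 114(1).

Castiglioni, M., A. Celli and C. Kroer (2022). Online learning with knapsacks: The best of both worlds. *ICML*. arXiv:2202.13710.

El-Yaniv, R., A. Fiat, R. M. Karp and G. Turpin (2001). Optimal search and one-way trading online algorithms. *Algorithmica* 30(1).

Fikioris, G., B. Sivan and É. Tardos (2026). Learning vs. optimizing bidders in budgeted auctions. arXiv:2604.08517.

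Fikioris, G. and É. Tardos (2023). Approximately stationary bandits with knapsacks. *COLT*. arXiv:2302.14686.

Immorlica, N., K. A. Sankararaman, R. Schapire and A. Slivkins (2022). Adversarial bandits with knapsacks. *Journal of the ACM* 69(6).

Lin, Q., H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig and Y. Xiao (2019). Competitive online optimization under inventory constraints. arXiv:1901.09161.

Mirrokni, V., S. Oveis Gharan and M. Zadimoghaddam (2012). Simultaneous approximations for adversarial and stochastic online budgeted allocation. *SODA*.

Wang, Y., H. Nourmohammadi Sigaroudi, B. Sun, O. Ardakanian and X. Tan (2025). Knowing when to stop matters: A unified algorithm for online conversion under horizon uncertainty. arXiv:2502.03817.

Yang, Z., R. Kumar and C. Kroer (2026). Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666.

Zhou, Y., D. Chakrabarty and R. Lukose (2008). Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*.
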